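# The average strength of $k$-row cuts for relaxed corner polyhedra with many rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well one round of intersection cuts from $k$ integer combinations of the rows approximates a relaxed corner polyhedron (RCP) with $m$ rows and a uniformly random fractional point. For all spanning rays and positive costs, the remaining gap is $O(m\log^5 m/\sqrt k)$ with probability $0.99$. For $k\le m/\log^5 m$, this is tight up to a polylogarithmic factor.

We then turn to the random RCP's of Basu, Cornuéjols and Molinaro. They showed that Gomory cuts nearly close the gap when $m$ is fixed, the number $n$ of rays is large, and the costs are bounded away from zero. Costs uniform on $[0,1]$ give a different picture. For every $n\ge 2m$, with high probability as $m\to\infty$, Gomory cuts leave a gap of $\Theta(m^{3/2}/\log m)$ and split cuts leave a gap of $\Theta(m)$. We determine the gap for every $k$ up to a factor polylogarithmic in $k$. In this model a single split cut gives a better bound than all cuts from up to $m^{1/3}/\log m$ tableau rows together. Cuts from any fixed number of combined rows improve on that split cut by at most a constant factor.

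## 1 Introduction

Take $m$ rows of an optimal simplex tableau whose basic variables are integer. Dropping the sign constraints on the basic variables and the integrality of the nonbasic ones gives the relaxed corner polyhedron of Andersen et al. [2]:

$$\min\Big\{cs \;:\; x=f+\sum_{j=1}^n r^js_j,\quad s\ge 0,\quad x\in\mathbb Z^m\Big\}.\tag{RCP}$$

As in [11], we call $\mathcal E=\langle f,r^1,\dots,r^n\rangle$ an *ensemble*. We write $P$ for the convex hull of the feasible vectors $s$.

**Intersection cuts.** A closed convex set $X\subseteq\mathbb R^m$ is *lattice-free* if its interior has no integer point. If $f$ is in its interior, put $\psi_X(r)=\inf\{\lambda>0: f+r/\lambda\in X\}$. The intersection cut $\sum_j\psi_X(r^j)s_j\ge1$ is valid for $P$ [5].

There are two ways to derive such a cut from $k$ rows.

- Use $k$ rows of the tableau as they stand, so that membership in $X$ depends on only $k$ coordinates. Let $R_k$ be the set of $s\ge 0$ satisfying all these cuts. Then $R_1$ is the Gomory closure $G$, and $R_2$ includes the triangle and quadrilateral cuts from all pairs of rows.
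- Use $k$ integer combinations of the rows, so that $X=\{x:Ux\in X'\}$ for some $U\in\mathbb Z^{k\times m}$. We call the resulting set $S_k$ the *$k$-row closure*. Then $S_1$ is the split closure $S$.

Clearly $P\subseteq S_k\subseteq R_k$.

**Strength of relaxations.** In the worst case, splits can be arbitrarily weaker than triangles [10]. In computations the split closure is strong [6], and the gains from multi-row cuts have been modest (see [14, 19]).

Basu, Cornuéjols and Molinaro [11] proposed a probabilistic explanation. They take $f$ and the rays at random, and the costs uniform on $[\epsilon,1]$. For fixed $m$ and $\epsilon>0$, they prove that the average gap between $G$ and $P$ tends to $1$ in probability as $n\to\infty$. They point out that their analysis needs $\epsilon>0$.

In that regime no family of cuts has room to beat another. Moreover, tableaux have many rows, and nothing keeps reduced costs away from zero. We ask how the closures compare without these two restrictions.

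**Our results.** First we let only $f$ be random. For all spanning rays and positive costs, $S_k$ typically approximates $P$ within a factor $m/\sqrt k$, up to logarithmic factors. For $k\le m/\log^5m$, no better bound holds for all data (Theorem 1). So the best guarantee for $k$ rows improves on that for splits by only about $\sqrt k$.

Next we analyze the model of [11] with $\epsilon=0$ and any $n\ge2m$ (Theorem 2). Table 1 shows the gaps, which hold with high probability as $m\to\infty$. Their order does not depend on $n$.

| Cuts | Gap to $P$ |
|---|---|
| Gomory cuts, or any fixed number of tableau rows | $\Theta(m^{3/2}/\log m)$ |
| Split cuts, or any fixed number of combined rows | $\Theta(m)$ |
| $k$ tableau rows | $(m/k)^{3/2}$, up to a factor $O(\log m)$ |
| $k\le\sqrt m$ combined rows | $m/\sqrt{k}$, up to a polylogarithmic factor in $m$ |
| $k\ge\sqrt m$ combined rows | $(m/k)^{3/2}$, up to a polylogarithmic factor in $m$ |

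Table 1: Gaps of a random RCP with costs uniform on $[0,1]$.

Thus the conclusion of [11] fails at $\epsilon=0$ once $m$ is large, however many rays there are. In its place we find that, for small $k$, choosing the combination of rows matters much more than using several rows. One split cut beats all of $R_k$ by an unbounded factor for $k\le m^{1/3}/\log m$. In turn, all of $S_k$ beats that one cut by at most $(\log\log m)^{O(1)}$ for $k\le\log m$. This is consistent with the computational experience cited above, and with the success of reduce-and-split cuts [1].

All results concern one round of cuts from one basis. We do not give an efficient algorithm for finding the good cuts.

**Related work.** The probabilistic comparisons of He et al. [17] and Del Pia et al. [13] concern two rows. Averkov et al. [4] show that lattice-free sets with at most $2^{m-1}$ facets give no approximation guarantee that is uniform in $f$. Hence some assumption on $f$ is necessary in Theorem 1 whenever $k<m$.

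For $k=1$, the upper bound in Theorem 1 follows from the flatness theorem of Reis and Rothvoss [22]. For general $k$ it amounts to an inequality between the $k$th and the last covering minimum of Kannan and Lovász [18]. Our proofs rely on the main theorem of [22] and on the reverse Minkowski theorem of Regev and Stephens-Davidowitz [21]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

**Measure of strength.** For a relaxation $A$ of $P$, let $z(A)=\inf\{cs:s\in A\}$. The *gap* of $A$ is $z(P)/z(A)$. The average-cost measure of [11] is the expectation of this ratio over $c$.

**Random model.** The point $f$ is always uniform in $[0,1]^m$. In a *random RCP*, the rays are also uniform on the unit sphere and the costs are uniform on $[0,1]$, all independently. We write $r^j=g^j/|g^j|$ with $g^j$ standard Gaussian.

"With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$, uniformly in $n$. The letters $C,C'$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants. Logarithms are natural, $\gamma$ is a standard Gaussian vector, and $[N]=\{1,\dots,N\}$.

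**Lattices and volumes.** Let $\Pi_F$ be the orthogonal projection onto a subspace $F$. A *lattice subspace* is one spanned by integer vectors. For such $F$, let $\det F$ be the determinant of the lattice $F\cap\mathbb Z^m$, with $\det\{0\}=1$. The number $(\det F)^2$ is a positive integer, and the dual of $F\cap\mathbb Z^m$ is $\Pi_F\mathbb Z^m$.

The *covering radius* $\mu(D,\Lambda)$ is the least $\lambda$ such that $\Lambda+\lambda D$ covers the span of $\Lambda$. We also put $\rho(\Lambda,t)=\sum_{x\in\Lambda}\exp(-\pi t^2|x|^2)$. We use two published theorems in the following form.

**Fact 1** (Reis and Rothvoss [22]). *Let $V$ be a lattice subspace of dimension at most $k$, and let $D$ be a convex body in $V$. Then*
$$\mu(D,\Pi_V\mathbb Z^m)\lesssim\log^3(2k)\,\max_F\big(\operatorname{vol}(\Pi_FD)\det F\big)^{-1/\dim F},$$
*where $F$ ranges over the nonzero lattice subspaces of $V$.*

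**Fact 2** (Regev and Stephens-Davidowitz [21]). *There is a constant $C_0\ge 2$ such that the following holds with $\ell=C_0\log(2k)$. If $\Lambda$ has rank at most $k$, and every sublattice $\Lambda'$ has $\det\Lambda'\ge b^{\operatorname{rank}\Lambda'}$, then $\rho(\Lambda,\ell/b)\le3/2$.*

For a compact convex set $D\subseteq\mathbb R^d$, let $h_D$ be its support function and $w(D)=\mathbb E\,h_D(\gamma)$ its Gaussian width. The inequalities of Urysohn and of Rogers and Shephard [3] give
$$\operatorname{vol}(D)^{1/d}\lesssim w(D)/d,\qquad \operatorname{vol}(D-D)\le4^d\operatorname{vol}(D).\tag{1}$$

Given the rays and positive costs, define $K=\operatorname{conv}\{0,r^1/c_1,\dots,r^n/c_n\}$. A projection of $K$ with small volume yields a strong cut.

**Lemma 1.** *Fix the rays, the costs, a number $\lambda>0$, and a matrix $U\in\mathbb Z^{d\times m}$ of rank $d\le k$. With probability at least $1-\lambda^d\operatorname{vol}(UK)$ over $f$, a single cut of $S_k$ implies $cs\ge\lambda$. If the rows of $U$ are coordinate vectors, it is a cut of $R_k$.*

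*Proof.* The point $Uf$ is uniform modulo $\mathbb Z^d$. So $Uf+\lambda UK$ contains an integer point with probability at most $\lambda^d\operatorname{vol}(UK)$. If it contains none, neither does a small closed neighborhood $X'$ of it. The set $X=\{x:Ux\in X'\}$ is then lattice-free, and $\psi_X(r^j)\le c_j/\lambda$ for all $j$. □

## 3 Arbitrary rays and costs

In this section we bound the gap of the $k$-row closure when only $f$ is random.

**Theorem 1.**

(a) *Let $m\ge2$ and $1\le k\le m$. Fix rays that span $\mathbb R^m$ linearly, and fix positive costs. For every $\alpha\ge1$,*
$$\Pr_f\left(\frac{z(P)}{z(S_k)}>C\alpha\,\frac{m\log^5m}{\sqrt k}\right)\le\frac1\alpha .$$

(b) *For every $m$ there are $2m$ spanning rays and positive costs such that, w.h.p. over $f$,*
$$\frac{z(P)}{z(S_k)}\gtrsim\frac{m}{\sqrt k\,\log^6m}\qquad\text{for all }k\le\frac m{\log^5m}.$$

For part (a), Fact 1 supplies a projection of $K$ with small volume, but its dimension may exceed $k$. We reduce the dimension by sampling integer combinations of rows from a discrete Gaussian distribution. Part (b) uses the tools of Section 4 and is proved in Section 4.5.

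### 3.1 A low-dimensional projection of small volume

**Lemma 2.** *Let $K\subseteq\mathbb R^m$ be a convex body, with $m\ge 2$, and let $\mu=\mu(K,\mathbb Z^m)$. For every $k\le m$ there is an integer matrix $U$ with $k'$ independent rows, $1\le k'\le k$, such that*
$$\operatorname{vol}(UK)^{1/k'}\lesssim\frac{m\log^5m}{\mu\sqrt k}.$$

*Proof.* Fact 1 gives a lattice subspace $F$, of some dimension $d$, with $(\operatorname{vol}(\Pi_FK)\det F)^{1/d}\lesssim\log^3m/\mu$. Let the rows of $U_0$ be a basis of $F\cap\mathbb Z^m$. Then $\operatorname{vol}(U_0K)=\operatorname{vol}(\Pi_FK)\det F$. If $d\le k$ we are done, so assume $d>k$.

We use the $\ell$-position theorem of Figiel, Tomczak-Jaegermann, Lewis and Pisier (see [3]), as is usual in proofs of flatness. It gives a matrix $M$ of determinant $1$ for which the symmetric body $D=MU_0(K-K)$ satisfies
$$w(D)\,\mathbb E\|\gamma\|_D\lesssim d\log d.$$
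By Markov's inequality, $(2\,\mathbb E\|\gamma\|_D)\,D$ has Gaussian measure at least $1/2$, and hence volume at least $1$. Together with (1), this gives
$$w(D)\lesssim d\log d\cdot\operatorname{vol}(D)^{1/d}\lesssim m\log^4m/\mu.\tag{2}$$

The lattice $\Gamma=M^{-\top}\mathbb Z^d$ has determinant $1$. Linearly independent vectors $y^1,\dots,y^{k'}\in\Gamma$ define an integer matrix $U$ with independent rows $(y^l)^\top MU_0$, and
$$w(UK)\le\mathbb E\,h_D\Big(\sum_l\gamma_ly^l\Big).\tag{3}$$

Suppose first that some nonzero $y\in\Gamma$ has $|y|\le1/d$. Every point of $D$ has norm $O(w(D))$. So the one-row matrix given by $y$ has $\operatorname{vol}(UK)\le h_D(y)\lesssim w(D)/d$, which suffices by (2).

Otherwise, draw $y^1,y^2,\dots$ independently from $\Gamma$, with probabilities proportional to $\exp(-\pi|y|^2/4)$. By Poisson summation, the total weight is at least $2^d$. A subspace of dimension $i$ contains at most $(1+2Rd)^i$ points of $\Gamma$ of norm at most $R$. Summing over $R$, its weight is at most $(Cd^2)^i$.

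Take $k'=\min\{k,\lceil d/(C'\log d)\rceil\}$, with $C'$ so large that $(Cd^2)^{k'-1}\le2^{d/4}$. The first $k'$ samples are then linearly dependent with probability at most
$$2^{-d}\sum_{i<k'}(Cd^2)^i\le2^{1-3d/4}<0.71.$$

Each sample satisfies $\mathbb E\exp(x\cdot y^l)\le\exp(|x|^2/\pi)$ for all $x$ [20]. Hence, for fixed $\gamma$, the sum in (3) is subgaussian with parameter $O(|\gamma|)$. By Talagrand's comparison inequality [25, Section 8.6], the expectation of $h_D$ at this sum is $O(|\gamma|\,w(D))$.

By Markov's inequality, the right side of (3) is therefore $O(\sqrt{k'}\,w(D))$ with probability at least $3/4$. Some linearly independent samples satisfy this bound. For them, (1) gives $\operatorname{vol}(UK)^{1/k'}\lesssim w(D)/\sqrt{k'}$. Since $k'\gtrsim k/\log m$, the lemma follows from (2). □

### 3.2 Proof of Theorem 1(a)

Let $\mu=\mu(K,\mathbb Z^m)$. For every $f$, the set $f+\mu K$ contains an integer point, so $z(P)\le\mu$. Take $U$ from Lemma 2, and apply Lemma 1 with $\lambda=\operatorname{vol}(UK)^{-1/k'}/\alpha$. The failure probability is at most $\alpha^{-k'}\le1/\alpha$. □

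## 4 Random rays and costs

In this section we estimate the values of all the closures of a random RCP. Put
$$\kappa=\frac{\sqrt m}{n},\qquad\Phi(k)=(\sqrt m+k)\sqrt{1+\frac k{\log m}}.$$

**Theorem 2.** *Consider a random RCP with $n\ge2m$. W.h.p. the following hold simultaneously for all $1\le k\le m$:*

(a) $z(P)\asymp\kappa\,m^{3/2}$;

(b) $\kappa\,(k^{3/2}+\log m)\lesssim z(R_k)\lesssim\kappa\,k^{3/2}\log(em/k)$;

(c) $\kappa\,\Phi(k)\lesssim z(S_k)\lesssim\kappa\,\Phi(k)\log^6(2k)$.

*For $k=1$, the lower bound in (b) is achieved by one Gomory cut. The lower bound in (c) is achieved by one split cut whose integer normal has entries bounded by an absolute constant.*

The idea is as follows. The $j$th cheapest ray costs about $j/n$. So a good cut should come from an integer vector that is nearly orthogonal to many cheap rays and is still short. The best coordinate vector is nearly orthogonal to about $\log m$ of them. A dense integer vector can be nearly orthogonal to a number proportional to $m$, at the price of having length about $\sqrt m$.

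For the upper bounds we need one cheap point that satisfies all cuts. We build it from several levels. The cheapest rays get large weights and handle short integer vectors. Longer lists of rays get smaller weights and handle longer vectors, of which there are more.

### 4.1 Lower bounds

We first record that few costs are very small.

**Lemma 3.** *For every $L>0$, with probability at least $1-e^{-L}$,*
$$\prod_j\Big(1+\frac{L^2}{n^2c_j^2}\Big)\le e^{CL}\qquad\text{and}\qquad\prod_j\Pr_\gamma\Big(|\gamma_1|\le\frac{nc_j}L\Big)\ge e^{-2CL}.$$

*Proof.* The integral $I=\int_0^\infty((1+u^{-2})^{1/4}-1)\,du$ is finite. The fourth root of the first product has expectation at most $(1+IL/n)^n\le e^{IL}$. Markov's inequality gives the first bound. The second follows from $\Pr(|\gamma_1|\le u)\ge1-e^{-u^2/2}\ge(1+u^{-2})^{-2}$. □

Call ray $j$ *cheap* if $nc_j\le m^2$. W.h.p. there are at most $m^3$ cheap rays, and each has $|g^j|\ge\sqrt m/2$.

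**Lemma 4.** *W.h.p. the following hold.*

(i) *One Gomory cut implies $cs\gtrsim\kappa\log m$.*

(ii) *One split cut, whose normal has bounded entries, implies $cs\gtrsim\kappa\sqrt m$.*

(iii) *For all $k$ with $\log m\le k\le\sqrt m$, we have $z(S_k)\gtrsim\kappa\sqrt{mk/\log m}$.*

*Proof.* (i) Apply Lemma 3 with $L=(\log m)/(4C)$, and condition on costs that satisfy its conclusion. Call row $i$ *good* if $f_i\in[1/4,3/4]$ and $|g^j_i|\le nc_j/L$ for all $j$. The rows are independently good with probability at least $m^{-1/2}/2$, so w.h.p. some row $i$ is good.

For cheap rays we then have $|r^j_i|\le2c_j/(\kappa L)$. The same bound holds for the other rays, because $|r_i^j|\le1\le nc_j/m^2$. The Gomory cut of row $i$ has coefficients at most $4|r_i^j|$, so it implies $cs\ge\kappa L/8$.

(ii) We follow an argument of Gluskin [15]. Let
$$W=\{x\in[-1,1]^m:\ |x\cdot r^j|\le nc_j/m\text{ for all }j\}.$$
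By Šidák's inequality [23], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So Lemma 3 with $L=m$ gives $\operatorname{vol}(W)\ge e^{-C'm}$ w.h.p.

For a large constant integer $A$, we get $\operatorname{vol}(AW)\ge4^m$. By van der Corput's extension of Minkowski's theorem, $AW$ contains at least $2^m$ integer points. A subspace of dimension $d$ contains at most $(2A+1)^d$ integer points of $[-A,A]^m$. Hence there are $\Omega(m)$ linearly independent integer vectors $u^l$ with
$$\|u^l\|_\infty\le A,\qquad|u^l\cdot r^j|\le Anc_j/m\quad\text{for all }j.\tag{4}$$

These vectors do not depend on $f$. So the numbers $u^l\cdot f$ are independent and uniform modulo $1$, and w.h.p. one of them is at distance at least $1/4$ from $\mathbb Z$. The corresponding split cut implies $cs\ge m/(4An)=\kappa\sqrt m/(4A)$.

(iii) Let $U$ have rows $u^1,\dots,u^k$. By (4), every point $Ur^j/c_j$ has norm at most $R=A\sqrt k\,n/m$. If ray $j$ is not cheap, then $|u^l|\le A\sqrt m$ gives the better bound $R/\sqrt m$. Hence
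$$w(UK)\le R\sqrt{2\log(m^3+1)}+R\sqrt{k/m}\lesssim R\sqrt{\log m}.$$
By (1), $\operatorname{vol}(UK)^{1/k}\lesssim\sqrt{\log m}/(\kappa\sqrt{mk})$. Lemma 1 now gives the claim with failure probability $e^{-k}$. These probabilities sum to $o(1)$ over $k\ge\log m$. □

The next bound uses only the first $k$ tableau rows. The volume estimate in its proof is in the spirit of Ball and Pajor [7].

**Lemma 5.** *Fix positive costs, and let $Q_k=\sum_{|J|=k}\prod_{j\in J}c_j^{-2}$. With probability at least $1-2e^{-k}$ over the rays and $f$,*
$$z(R_k)\gtrsim\sqrt{mk}\;Q_k^{-1/(2k)}.$$

*Proof.* Let $U$ select the first $k$ coordinates. Put $v^j=Ur^j/c_j$ and $M=\sum_jv^j(v^j)^\top$.

The map $x\mapsto(v^j\cdot x)_j$ multiplies $k$-dimensional volume by $(\det M)^{1/2}$. It sends the polar of $\operatorname{conv}\{\pm v^j\}$ onto a central section of $[-1,1]^n$. Such a section has volume at least $2^k$ by Vaaler's theorem [24]. So Santaló's inequality [3] gives
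$$\operatorname{vol}(UK)^{1/k}\lesssim(\det M)^{1/(2k)}/k.$$

The vectors $Ur^j$ are independent with covariance $I/m$. By the Cauchy–Binet formula, $\mathbb E\det M=k!\,m^{-k}Q_k$. Hence $\det M\le(ek/m)^kQ_k$ with probability at least $1-e^{-k}$. Now apply Lemma 1 with $\lambda=\operatorname{vol}(UK)^{-1/k}/e$. □

### 4.2 Upper bound for tableau rows

From now on the rays are numbered by nondecreasing cost, which does not change their distribution. For $N\le2m$, define $s^N$ by $s^N_j=|g^j|/N$ for $j\le N$ and $s^N_j=0$ otherwise. Then
$$\sum_j\psi_X(r^j)s^N_j=\frac1N\sum_{j\le N}\psi_X(g^j).$$

W.h.p. $|g^j|\le2\sqrt m$ for all $j\le2m$. For random costs, Chernoff's bound gives $\Pr(c_N>2N/n)\le e^{-N/4}$. So w.h.p.
$$cs^N\le2\sqrt m\,c_N\le4\kappa N\qquad\text{for }\log m\le N\le2m.\tag{5}$$

Let $N(k)=2\lceil k\log(em/k)\rceil$. This is at most $2m$, with equality for $k=m$. The following standard estimate is proved in Appendix A.

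**Lemma 6.** *There is a constant $\delta>0$ such that w.h.p., for every $k$ and every $u\in\mathbb R^m$ with at most $k$ nonzero entries,*
$$\frac1{N(k)}\sum_{j\le N(k)}|u\cdot g^j|\ge\delta|u|.$$

**Corollary 1.** *W.h.p. $z(R_k)\lesssim\kappa\,k^{3/2}\log(em/k)$ for all $k$, and $z(P)\lesssim\kappa\,m^{3/2}$.*

*Proof.* Let $N=N(k)$ and $s=(\sqrt k/\delta)s^N$. Let $I$ be any set of $k$ coordinates. Consider the zonotope
$$\Big\{\frac1N\sum_{j\le N}y_jg^j_I\;:\;0\le y_j\le\frac{\sqrt k}\delta\Big\}.$$
By Lemma 6, applied to its support function after centering, it contains a ball of radius $\sqrt k/2$. So it contains a point of $\mathbb Z^I-f_I$.

Thus $s$ dominates a nonnegative vector for which $x_I$ is integral. It follows that $s$ satisfies every cut from the rows $I$, so $s\in R_k$. For $k=m$, the dominated vector is feasible for (RCP). Now use (5). □

### 4.3 A cheap point in the $k$-row closure

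Let $m$ be large, and let $\ell=C_0\log(2k)$ as in Fact 2. Define
$$q=\Big\lfloor\log_2\frac{\sqrt m}\ell\Big\rfloor,\qquad p=\max\Big\{1,\Big\lfloor\frac{\log m}{8\log(2k)}\Big\rfloor\Big\},\qquad\theta=5\sqrt{1+k/p}.$$
The levels are $i=0,\dots,q+1$. Their sizes are $N_{q+1}=2m$ and
$$N_i=\min\Big\{2m,\ \big\lceil m\,2^{-3(q-i)/2}+(i+1)^2k\log m\big\rceil\Big\}\qquad(0\le i\le q).$$

**Proposition 1.** *There is a constant $C$ such that, w.h.p. over the rays, for every $k\le m$ and every $f$,*
$$s^*=T\sum_{i=0}^{q+1}2^{-i}s^{N_i}\in S_k,\qquad\text{where }T=C\ell^4\theta.$$

Call level $i$ *full* if $k>m^{1/8}$ and $N_i=2m$. Three observations will be used.

- If some level is full, then $p=1$, so $\theta\ge\sqrt k$.
- If level $i\le q$ is not full, then $N_i<2m$, so $N_i$ equals the second term in its definition.
- Every level that is not full has $N_i\ge m^{1/4}+k\log m\ge32k^p$. Here we use $2^q\le\sqrt m$ and $k^p\le k+m^{1/8}$.

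**Flags.** Let $F$ be a lattice subspace. Put $F_{q+1}=F$ and $F_{-1}=\{0\}$. For $i=q,\dots,0$, choose $F_i$ among the lattice subspaces $F'\subseteq F_{i+1}$ to minimize
$$\det F'/2^{\,i\dim F'},$$
breaking ties by a fixed rule. This is a coarse form of the canonical filtration of a lattice [16]. Note that $F_{i-1}$ is determined by $F_i$ and $i$.

Write $a_i=\dim F_i-\dim F_{i-1}$. Minimality gives
$$\det F_i/\det F_{i-1}\ge2^{(i-1)a_i}.\tag{6}$$
For $i=0$ this is simply a consequence of $\det F_0\ge1$.

Call a lattice subspace $H$ *$b$-bounded* if $\det H/\det H'\le b^{\dim H-\dim H'}$ for every lattice subspace $H'\subseteq H$. Minimality also shows that $F_i$ is $2^i$-bounded for $0\le i\le q$.

For the top level, put
$$y(F)=(\ell/2^q)^{a_{q+1}}\det F/\det F_q.$$
By (6), $y(F)\ge1$.

The next lemma, proved in Appendix B, counts the subspaces that can occur at each level.

**Lemma 7.** *Let $1\le d\le k$.*

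(i) *For $1\le b\le\sqrt m$, the number of $b$-bounded lattice subspaces of dimension $d$ is at most*
$$\exp\Big(Cd\,\big[\,b^2(\ell^2+\log(em/b^2))+d\log m\,\big]\Big).$$

(ii) *If $k\le m^{1/8}$ and $Y\ge1$, the number of lattice subspaces $F$ of dimension $d$ with $y(F)\le Y$ is at most $e^{Cdm}\,Y^{m+2d^2}$.*

**Sections of random polytopes.** For a set $J$ of rays, let $K_J=\operatorname{conv}\{\pm g^j:j\in J\}$. To take a union bound over the subspaces in Lemma 7, we need a very small failure probability for each one.

**Lemma 8.** *Fix subspaces $F'\subset F$ with $\dim F\le k$ and $a=\dim F-\dim F'\ge1$. Let $N\ge32k^p$ and $0<v\le1$. With probability at least $1-3^Nv^{5N/8}$, every $J\subseteq[N]$ with $|J|\ge3N/4$ satisfies*
$$\operatorname{vol}_a\big((\Pi_FK_J)\cap F'^\perp\big)\ge v\,\theta^{-a}.$$

*Proof.* We use a sparsification result of Barvinok [9], based on John's theorem and on [12]. Every finite set in $\mathbb R^D$ has a subset of at most $4D$ points on which each linear function attains at least a $1/(3\sqrt D)$ fraction of its maximum absolute value.

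As in [9], apply this to the vectors of all degree-$p$ monomials in the coordinates of the points $\Pi_Fg^j$, $j\in J$. Their dimension $D$ is at most $k^p$ and at most $(e(1+k/p))^p$. The $p$th power of a linear function on $F$ is linear in these monomials, and $(3\sqrt D)^{1/p}\le\theta$. We obtain $I\subseteq J$ with
$$|I|\le4k^p\le N/8\qquad\text{and}\qquad\Pi_FK_J\subseteq\theta\,\Pi_FK_I.$$

Suppose that the conclusion fails for $J$. Then the symmetric convex set $B=\theta\,\Pi_FK_I$ has $\operatorname{vol}_a(B\cap F'^\perp)\le v$. It also contains $\Pi_Fg^j$ for all $j\in J\setminus I$, and there are at least $5N/8$ such indices.

Now fix a pair $I\subseteq J$, and condition on the rays in $I$. By Brunn's theorem, every section of $B$ parallel to $F\cap F'^\perp$ has volume at most that of the central one. If the central volume is at most $v$, a Gaussian vector in $F$ therefore lies in $B$ with probability at most $v$. So the event above has probability at most $v^{5N/8}$ for each pair. There are at most $3^N$ pairs. □

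Call sets $K_0,\dots,K_{q+1}$ *admissible* if they are as follows. At a full level, $K_i$ is the ball of radius $\delta$ about the origin. At every other level, $K_i=K_J$ for some $J\subseteq[N_i]$ with $|J|\ge3N_i/4$.

**Lemma 9.** *W.h.p., for every $k$, every lattice subspace $F$ of dimension $1\le d\le k$, and all admissible sets,*
$$\operatorname{vol}\Big(\Pi_F\sum_i2^{-i}K_i\Big)\det F\ge(C\ell\theta)^{-d}.$$

*Proof.* Let $\nu_i=\operatorname{vol}_{a_i}((\Pi_{F_i}K_i)\cap F_{i-1}^\perp)$, with $\nu_i=1$ if $a_i=0$. Consider the body $\Pi_{F_i}\sum_{l\le i}2^{-l}K_l$. Its fiber over any point of $\Pi_{F_{i-1}}\sum_{l<i}2^{-l}K_l$ contains a translate of $2^{-i}((\Pi_{F_i}K_i)\cap F_{i-1}^\perp)$. By Fubini's theorem and induction,
$$\operatorname{vol}\Big(\Pi_F\sum_i2^{-i}K_i\Big)\ge\prod_i2^{-ia_i}\nu_i.\tag{7}$$

Put $\eta_{q+1}=1$, and for $i\le q$ put
$$\eta_i=(1+q-i)\,2^{-(q-i)/2}+(i+1)^{-2}.$$
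Then $\sum_i\eta_i=O(1)$. We claim that w.h.p., whenever $a_i\ge1$,
$$\nu_i\,\frac{\det F_i}{\det F_{i-1}}\ge\Big(\frac{2^i}{C\ell\theta}\Big)^{a_i}\exp(-C\eta_id).\tag{8}$$
Multiplying these inequalities and using (7) proves the lemma. We check (8) in three cases.

*Full levels.* The section contains a cube of side $\delta/\sqrt k\ge\delta/\theta$. So (8) follows from (6).

*Levels $i\le q$ that are not full.* Let $d'=\dim F_i$ and $b=2^i$. Since $\sqrt m/(2\ell)<2^q\le\sqrt m/\ell$,
$$b^2\big(\ell^2+\log(em/b^2)\big)\lesssim m\,4^{-(q-i)}(1+q-i).$$
Also $d'\log m\le N_i/(i+1)^2$. By Lemma 7(i), there are at most $\exp(C\eta_id'N_i)$ possibilities for $F_i$, and each determines $F_{i-1}$.

Apply Lemma 8 to each of them, with $N=N_i$ and $v=\exp(-C'(1+\eta_id'))$. For large $C'$, the total failure probability is at most $e^{-N_i}$. Outside this event $\nu_i\ge v\theta^{-a_i}$, and (6) gives (8).

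*Level $q+1$ when it is not full.* Here $k\le m^{1/8}$. For an integer $h\ge0$, consider the subspaces $F$ of dimension $d$ with $2^h\le y(F)<2^{h+1}$. Apply Lemma 8 to each, with $N=2m$ and $v=e^{-C'd}2^{-h}$. By Lemma 7(ii), the total failure probability is at most
$$e^{Cdm}\,2^{(h+1)(m+2d^2)}\,3^{2m}\,v^{5m/4}\le e^{-m}2^{-h}.$$
The inequality holds for large $C'$, because $m+2d^2+1\le5m/4$. We can sum over $h$. Outside the resulting event, $\nu_{q+1}\ge e^{-C'd}\theta^{-a_{q+1}}/y(F)$. By the definition of $y(F)$, this gives (8).

There are at most $m^3$ choices of $k$, the level and the dimension. Each fails with probability at most $2\exp(-m^{1/4})$, so the claim holds w.h.p. □

*Proof of Proposition 1.* Assume the conclusions of Lemmas 6 and 9, which concern only the rays. Let $X$ define a cut of $S_k$, and write $\psi=\psi_X$. Then $X=X+V^\perp$ for a lattice subspace $V$ with $1\le\dim V\le k$. Let $\lambda_i$ be the average of $\psi(g^j)$ over $j\le N_i$. Suppose that $s^*$ violates the cut, that is,
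$$T\sum_i2^{-i}\lambda_i<1.$$

We define a convex set $D_i$ for each level.

- At a full level, $D_i=\{\frac1{2m}\sum_{j\le2m}y_jg^j:0\le y_j\le1\}$.
- At any other level, $D_i=\operatorname{conv}(\{0\}\cup\{g^j:j\in J_i\})$, where $J_i=\{j\le N_i:\psi(g^j)\le4\lambda_i\}$. Since $\psi\ge0$, we have $|J_i|\ge3N_i/4$.

In both cases $0\in D_i$, and $\psi\le4\lambda_i$ on $D_i$ by sublinearity. Moreover, $D_i-D_i$ contains an admissible set $K_i$. At full levels this follows from Lemma 6 with $k=m$.

Let $D=(T/4)\sum_i2^{-i}D_i$. Then $\psi<1$ on $D$, so $f+D+V^\perp$ lies in the interior of $X$. It therefore has no integer point, which means that $\mu(\Pi_VD,\Pi_V\mathbb Z^m)>1$.

On the other hand, (1) and Lemma 9 show that every nonzero lattice subspace $F\subseteq V$ satisfies
$$\big(\operatorname{vol}(\Pi_FD)\det F\big)^{1/\dim F}\gtrsim\frac T{\ell\theta}.$$
By Fact 1, $\mu(\Pi_VD,\Pi_V\mathbb Z^m)\lesssim\ell^4\theta/T$. This is a contradiction when the constant in $T$ is large. □

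### 4.4 Proof of Theorem 2

We start with the lower bounds. Expanding the product below and applying Lemma 3 with $L=k$ gives
$$Q_k\le\Big(\frac nk\Big)^{2k}\prod_j\Big(1+\frac{k^2}{n^2c_j^2}\Big)\le\Big(\frac{C'n}k\Big)^{2k}$$
with probability at least $1-e^{-k}$. By Lemma 5, $z(R_k)\gtrsim\kappa k^{3/2}$ with probability at least $1-3e^{-k}$. So w.h.p. this holds for all $k\ge(\log m)^{2/3}$.

Lemma 4(i) gives $z(R_k)\ge z(G)\gtrsim\kappa\log m$ for every $k$. This covers the smaller values of $k$ and proves the lower bound in (b). The case $k=m$ gives the lower bound in (a).

For (c), use Lemma 4(ii) when $k\le\log m$, and Lemma 4(iii) when $\log m\le k\le\sq m$ is in the middle range up to $\sqrt m$. When $k\ge\sqrt m$, we have $\Phi(k)\lesssim k^{3/2}$ and can use $S_k\subseteq R_k$.

The upper bounds in (a) and (b) are Corollary 1. For (c), Proposition 1 and (5) give
$$z(S_k)\le4\kappa T\sum_i2^{-i}N_i\lesssim\kappa T\,(m2^{-q}+k\log m)\lesssim\kappa T\ell\,(\sqrt m+k).$$
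In the last step, $k\log m\lesssim\sqrt m$ if $k\le m^{1/4}$, and $\log m\lesssim\ell$ otherwise. Finally, $1/p\le16\log(2k)/\log m$, so
$$T\ell\lesssim\ell^{11/2}\sqrt{1+k/\log m}.$$
This proves (c). □

### 4.5 Proof of Theorem 1(b)

Take $2m$ random rays. Set $c_j=m^{-1/2}$ for $j\le m/\log m$, and $c_j=1$ otherwise. Then $Q_m\le4^m\,m^{m/\log m}=(4e)^m$. So Lemma 5 gives $z(P)\gtrsim m$ w.h.p.

Let $k\le m/\log^5m$. We bound the cost of the point $s^*$ in Proposition 1, using $cs^N\le2\sqrt m\,c_N$. The levels with $N_i\le m/\log m$ contribute at most $4T$.

For large $m$ we have $(i+1)^2k\log m+1\le m/(2\log m)$ at every level. Hence each remaining level satisfies $2^{-i}\le2^{-q}(2\log m)^{2/3}$. Together these levels contribute $O(T\ell\log^{2/3}m)$.

Since $T\lesssim\sqrt k\log^4m$, we obtain $z(S_k)\lesssim\sqrt k\log^6m$. Both bounds hold w.h.p. over the rays and $f$. So for some fixed spanning rays they hold w.h.p. over $f$. □

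## 5 Implications for the mixed integer case

Following [11], add $n'$ nonbasic integer variables $y_j\ge0$ to a random RCP. Draw their rays $\tilde r^j$ and their costs in the same way as the others. A lattice-free set $X$ now gives cuts
$$\sum_j\psi_X(r^j)s_j+\sum_j\pi_jy_j\ge1.$$
We allow any valid coefficients $\pi_j\le\psi_X(\tilde r^j)$. This covers both unstrengthened and lifted cuts. Let $\tilde P$, $\tilde R_k$ and $\tilde S_k$ be the corresponding hull and closures.

**Theorem 3.** *If $n\ge2m$ and $n'\le n$, then the bounds (a)–(c) of Theorem 2 hold w.h.p. for $\tilde P$, $\tilde R_k$ and $\tilde S_k$, whichever liftings are used.*

*Proof.* Setting $y=0$ bounds each value from above by the corresponding value of a random RCP with $n$ rays. Treating $y$ as continuous, and replacing $\pi_j$ by $\psi_X(\tilde r^j)$, bounds it from below by that of a random RCP with $n+n'$ rays. Theorem 2 applies to both, and their values of $\kappa$ differ by a factor of at most $2$. □

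# Appendix

## A Proof of Lemma 6

Fix $k$ and put $N=N(k)$. Then $k\le N/2$, and there are at most $e^{N/2}$ supports $I$ of size $k$.

For each $I$, the $N\times k$ matrix with rows $g^j_I$ has operator norm at most $4\sqrt N$, except with probability $e^{-2N}$ [25]. When this bound holds, the function $u\mapsto\frac1N\sum_{j\le N}|u\cdot g^j|$ is $4$-Lipschitz on $\mathbb R^I$.

For a fixed unit vector $u$, the numbers $u\cdot g^j$ are independent standard Gaussians. Comparing with the volume of an $\ell_1$ ball, the function is at most $2\delta$ with probability at most
$$(2\pi)^{-N/2}(4\delta N)^N/N!\le(5\delta)^N.$$

The unit sphere of $\mathbb R^I$ has a $\delta/4$-net with at most $(12/\delta)^{N/2}$ points. So the lemma fails for this $k$ with probability at most
$$e^{N/2}\big(e^{-2N}+(300\delta)^{N/2}\big)\le2e^{-N}$$
when $\delta$ is small. Since $N\ge2\log m$, a union bound over $k\le m$ completes the proof. □

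## B Proof of Lemma 7

Let $\Gamma=F\cap\mathbb Z^m$, let the rows of $U$ be a basis of $\Gamma$, and let $A=UU^\top$. We first count the bases with a given Gram matrix $A$, by looking at their columns.

The lattice $\mathbb Z^d$ with the quadratic form $A^{-1}$ is isometric to the dual lattice $\Gamma^*$. The columns $x^1,\dots,x^m\in\mathbb Z^d$ of $U$ satisfy
$$\sum_{i}(x^i)^\top A^{-1}x^i=\operatorname{tr}(A^{-1}UU^\top)=d.$$
Hence, for every $t>0$, the number of integer matrices $U$ with Gram matrix $A$ is at most
$$\exp(\pi t^2d)\,\rho(\Gamma^*,t)^m.\tag{9}$$
It remains to bound $\rho(\Gamma^*,t)$ and the number of Gram matrices needed.

**Part (i).** For a primitive sublattice $\Lambda$ of $\Gamma^*$, duality gives $\det\Lambda=\det(F\cap\Lambda^\perp)/\det F$. Since $F$ is $b$-bounded, every sublattice of $\Gamma^*$ therefore has
$$\det\Lambda\ge b^{-\operatorname{rank}\Lambda}.$$
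In particular, nonzero vectors of $\Gamma^*$ have length at least $1/b$. Fact 2 gives $\rho(\Gamma^*,\ell b)\le3/2$.

Put $L=\log(em/b^2)$ and $t^2=b^2(\ell^2+L)$. Then
$$\rho(\Gamma^*,t)\le1+\tfrac12e^{-\pi L}\le1+b^2/m.$$
So (9) is at most $\exp(\pi db^2(\ell^2+L)+b^2)$.

Banaszczyk's transference theorem [8] states that $\lambda_d(\Gamma)\lambda_1(\Gamma^*)\le d$, where $\lambda_i$ denotes the $i$th successive minimum. So $\Gamma$ has $d$ independent vectors of length at most $db$, and hence a basis of vectors of length at most $d^2b\le m^3$. Such bases have at most $(3m^6)^{d^2}$ Gram matrices. This proves (i).

**Part (ii).** Let $\Gamma_q=F_q\cap\mathbb Z^m$, and let $\Delta$ be the projection of $\Gamma$ onto $F_q^\perp$. The lattice $\Delta$ has rank $a=a_{q+1}$ and determinant $\det F/\det F_q$.

By the minimality of $F_q$, every sublattice $\Lambda$ of $\Delta$ has $\det\Lambda\ge2^{q\operatorname{rank}\Lambda}$. Fact 2 gives $\rho(\Delta,\ell/2^q)\le3/2$. By Poisson summation,
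$$\rho(\Delta^*,\sqrt m)\le\rho(\Delta^*,2^q/\ell)=(\ell/2^q)^a\det\Delta\cdot\rho(\Delta,\ell/2^q)\le\tfrac32\,y(F).$$
Since $F_q$ is $2^q$-bounded and $\ell2^q\le\sqrt m$, the argument of part (i) gives $\rho(\Gamma_q^*,\sqrt m)\le3/2$.

The projection of $\Gamma^*$ onto $F_q$ is $\Gamma_q^*$, and its kernel is $\Delta^*$. Poisson summation shows that a translate of a lattice has no more Gaussian mass than the lattice itself. Summing over the fibers of this projection, we get
$$\rho(\Gamma^*,\sqrt m)\le\rho(\Gamma_q^*,\sqrt m)\,\rho(\Delta^*,\sqrt m)\le\tfrac94Y.$$
So (9) with $t=\sqrt m$ is at most $e^{\pi dm}(9Y/4)^m$.

Finally, $\det F\le2^{qd}y(F)\le m^dY$. The lengths of the vectors in an LLL-reduced basis of $\Gamma$ have product at most $2^{d^2}\det F$. Each length is at least $1$, so each is at most $2^{d^2}m^dY$. The number of Gram matrices needed is thus at most
$$\big(3\cdot4^{d^2}m^{2d}Y^2\big)^{d^2}\le e^mY^{2d^2},$$
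because $d\le m^{1/8}$ and $m$ is large. This proves (ii). □
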